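# The communication cost of polygonal obstacles in self-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many communications a self-triggered controller needs to meet a feasible reachability and safety specification within a tolerance $\varepsilon$. The plant is $\dot x=g(x)+Bu$, where $g$ and its Jacobian are Lipschitz. The input lies in a convex body and is held constant between communications. In the worst case, convex safety sets require order $\varepsilon^{-1/2}$ communications and arbitrary compact ones require order $\varepsilon^{-1}$. We show that $O(\varepsilon^{-3/4}\log^{3/2}(1/\varepsilon))$ communications suffice for a convex set with finitely many separated polygonal obstacles in a planar projection. The exponent $3/4$ is optimal, already for an affine plant with two inputs, a non-polyhedral convex constraint and one triangular obstacle. With a single input, $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ communications suffice. The symbolic algorithm of Hashimoto et al. attains both upper bounds when sampling and quantization are sufficiently fine.

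## I. Introduction

Event- and self-triggered control save network resources by letting the state determine when the input is updated [1]. For reachability and safety specifications, Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [2] obtain a self-triggered controller by solving a game on a symbolic model. A main advantage of their method is that the safety set need not be convex. In their example it is a box with a rectangle removed, and 6 communications replace 109.

This leaves open what non-convexity costs in communications. The algorithm of [2] returns a count for each instance, but gives no estimate of how the count grows as the specification becomes tight. Other quantitative studies concern the sampling rate of a given triggering rule [3], or the comparison with periodic control under an $\ell_2$-gain criterion [4]. They do not involve the geometry of a safety set.

In this paper, we take a specification that can be met with unrestricted communication, relax it by $\varepsilon$, and determine the worst-case growth exponent of the number of communications. The plants have a constant input matrix, a convex input set, and a Lipschitz drift with Lipschitz Jacobian. Table I summarizes the results. An entry $\gamma$ means that every problem in the class needs $O(\varepsilon^{-\gamma})$ communications, up to a logarithmic factor in the starred cases, and that some fixed problem in the class needs $\Omega(\varepsilon^{-\gamma})$.

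**Table I. Worst-case exponents**

| Safety set | Times fixed in advance | Self-triggered, one input | Self-triggered, two or more inputs |
|---|---|---|---|
| Convex | $1/2$ | $1/2$ | $1/2$ |
| Planar polygonal obstacles | $1$ | $1/2^{\,*}$ | $3/4^{\,*}$ |
| Arbitrary compact | $1$ | $1$ | $1$ |

The starred entries are the main contribution. The others are elementary and are proved for comparison. Of the three classes, self-triggering improves the exponent only for polygonal obstacles, which is the geometry of the example in [2].

Our question is also related to approximation by piecewise constant inputs. First-order estimates under smooth state constraints are given in [5]. Veliov [6], [7] obtained higher-order estimates without state constraints, and our convex bound is a state-constrained variant of these. Caponigro et al. [8] give rates for regularizing chattering inputs under controllability assumptions. For the plant $\dot x=u$, counting communications is a minimum-link path problem [9]. We assume no controllability, no constraint qualification and no regularity of the feasible input, and we know of no earlier bound below order $\varepsilon^{-1}$ for polygonal obstacles in this generality. The proofs borrow a vector balancing theorem of Bárány and Grinberg [10] and classical ideas on polygonal approximation of convex sets [11], [12]. The main new tool is an interpolation lemma for functions whose domain is covered by two closed sets (Lemma 2).

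*Notation.* The norm $\|\cdot\|$ is Euclidean. For a compact set $X$, let $X^\varepsilon=\{x:\operatorname{dist}(x,X)\le\varepsilon\}$. We write $a_+=\max(a,0)$. For a function $f$ and a partition $P$ of its domain, $f_P$ is the piecewise affine interpolant of $f$ at the nodes of $P$. Asymptotic statements concern $\varepsilon\to0$ or $h\to0$. Implied constants may depend on the plant, the specification and the horizon $T$ below, but not on the initial state.

## II. Problem formulation

### A. System description

The plant is

$$\dot x=g(x)+Bu,\qquad x(0)\in X_0\subset\mathbb R^{n_x},\quad u\in U\subset\mathbb R^{n_u}.\tag{1}$$

**Assumption 1.** The set $U$ is compact and convex with non-empty interior. The map $g$ is differentiable, and both $g$ and $Dg$ are globally Lipschitz.

Let $L_g$ be the Lipschitz constant of $g$. Sampling (1) with period $\Delta$ gives a discrete-time plant of the type considered in [2]. We work in continuous time and return to the sampled plant in Section IV-C.

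### B. Self-triggered strategy

A self-triggered controller is a map $C:\mathbb R^{n_x}\to2^{U\times\mathbb R_{>0}}$. At a communication time it receives the state $x$ and selects $(u,\ell)\in C(x)$. The plant applies $u$ for $\ell$ time units and then communicates again. We call such a period a *hold*. Each hold costs one communication.

### C. Problem statement

Let $X_S$ be a compact safety set, and let the initial and target sets $X_0,X_F\subseteq X_S$ be compact.

**Assumption 2.** There is $T>0$ such that, for every $x_0\in X_0$, some measurable input $u:[0,T_0]\to U$ with $T_0\le T$ keeps the state in $X_S$ and gives $x(T_0)\in X_F$.

**Definition 1.** An *$\varepsilon$-plan* from $x_0$ is a finite sequence of holds whose trajectory stays in $X_S^\varepsilon$ and ends in $X_F^\varepsilon$.

- $N_{\rm st}(\varepsilon)$ is the least $N$ such that every $x_0\in X_0$ has an $\varepsilon$-plan with at most $N$ holds.
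- $N_{\rm tt}(\varepsilon)$ is the least size of a set of instants such that every $x_0\in X_0$ has an $\varepsilon$-plan whose holds all start at instants of this set.

The number $N_{\rm st}(\varepsilon)$ is the optimal worst-case count for self-triggered controllers, since a controller can always select the first hold of a plan with the fewest holds. Event-triggered controllers with a zero-order hold also generate plans, so they cannot do better. The number $N_{\rm tt}(\varepsilon)\ge N_{\rm st}(\varepsilon)$ is the time-triggered counterpart.

**Definition 2.** The set $X_S$ *has polygonal obstacles* if

$$X_S=\{x\in X_P:\ \Pi x\notin Q_1\cup\dots\cup Q_k\},$$

where $X_P$ is compact and convex, $\Pi:\mathbb R^{n_x}\to\mathbb R^2$ is linear, and the $Q_i$ are interiors of simple polygons with pairwise disjoint closures.

Such a set has two properties.

- **(P1)** There is $r_0>0$ such that every subset of $X_S$ of diameter at most $r_0$ lies in a union of two closed convex subsets of $X_S$.
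- **(P2)** $X_S$ is a finite union of compact convex sets.

Indeed, in a small closed disc around any point of the plane, the obstacle-free part is empty, the whole disc, or a sector. A sector is a union of two convex sectors, so (P1) follows from the Lebesgue number lemma. For (P2), triangulate the obstacle-free part of a large square.

**Problem 1.** Under Assumptions 1 and 2, how fast can $N_{\rm st}(\varepsilon)$ grow when $X_S$ has polygonal obstacles?

Assumptions 1 and 2 are in force throughout Sections III and IV.

## III. Constructing piecewise constant inputs

### A. Reduction to an interpolation problem

Fix $x_0\in X_0$ and a feasible pair $(x,u)$ on $[0,T_0]$. We may assume $T_0>0$. Put

$$V(t)=\int_0^tu,\qquad G(t)=x_0+\int_0^tg(x),$$

so that $x=G+BV$. The functions $x$, $V$, $G$ and $\dot G$ are Lipschitz, uniformly in $x_0$.

Given a small $h>0$, a *candidate* is a continuous piecewise affine function $W$ on $[0,T_0]$ that has slopes in $U$, agrees with $V$ at both endpoints, and satisfies $W-V=O(h)$. Each affine piece of $W$ is a hold of the input $\dot W$.

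**Lemma 1.** *If $W$ is a candidate, then $\dot W$ is an $O(h)$-plan. It is an $O(h^2)$-plan if, uniformly in $t$,*

- **(C1)** $\operatorname{dist}(G(t)+BW(t),X_S)=O(h^2)$, *and*
- **(C2)** $\int_0^t(W-V)=O(h^2)$.

*Proof.* Let $\hat x$ be the trajectory under $\dot W$. Put $e=B(W-V)$ and $r=\hat x-x-e$. Then

$$r(t)=\int_0^t[g(x+e+r)-g(x+e)]+F(t),\qquad F(t)=\int_0^t[g(x+e)-g(x)].$$

Gronwall's inequality gives $\sup\|r\|\le\exp(L_gT)\sup\|F\|$. Since $F=O(h)$, the first claim follows.

The matrix $A(t)=Dg(x(t))$ is bounded and Lipschitz, and $F(t)=\int_0^tAe+O(h^2)$. Integration by parts and (C2) give $F=O(h^2)$. Hence $\hat x=G+BW+O(h^2)$. Safety follows from (C1), and reachability from $e(T_0)=0$. ∎

This gives the two reference bounds.

**Proposition 1.** *We always have $N_{\rm tt}(\varepsilon)=O(\varepsilon^{-1})$. If $X_S$ is convex, then $N_{\rm tt}(\varepsilon)=O(\varepsilon^{-1/2})$.*

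*Proof.* Let $t_j=\min(jh,T_0)$ for $0\le j\le J=\lceil T_0/h\rceil$. Interpolating $V$ at these points gives a candidate, which proves the first claim.

For the second, let $r_j=\min(h/2,t_j,T_0-t_j)$ and $\sigma_j=t_j+r_j\xi$, with $\xi$ uniform on $[-1,1]$. Then $\sigma_j\le\sigma_{j+1}$ and $\mathbb E\sigma_j=t_j$. Let $\Lambda f$ be the piecewise affine function with value $\mathbb Ef(\sigma_j)$ at $t_j$, and put $W=\Lambda V$. Its slopes

$$\frac{\mathbb E\int_{\sigma_j}^{\sigma_{j+1}}u}{\mathbb E(\sigma_{j+1}-\sigma_j)}$$

lie in $U$, so $W$ is a candidate. Since $\Lambda G=G+O(h^2)$, we have $G+BW=\Lambda x+O(h^2)$. Convexity gives $\Lambda x\in X_S$, and (C1) follows.

For $1\le j\le J-2$ we have $hW(t_j)=\int_{t_j-h/2}^{t_j+h/2}V$. Therefore

$$\int_{t_1}^{t_j}W=\int_{t_1-h/2}^{t_j+h/2}V-\frac h2\bigl(W(t_1)+W(t_j)\bigr)=\int_{t_1}^{t_j}V+O(h^2).$$

The remaining parts of $[0,t]$ have length $O(h)$, so (C2) holds. ∎

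### B. Interpolation within two convex sets

The averaging above may enter an obstacle. Near a corner we can still join two points of the trajectory that lie in a common convex piece of $X_S$. The next lemma shows that such chords achieve nearly second-order accuracy for a *one-sided* integral estimate.

Let $E_1,E_2$ be closed sets with union $[0,1]$. Two points are *compatible* if they lie in a common $E_i$. A *chain* is a partition $P$ of $[0,1]$ whose adjacent nodes are compatible. Its subintervals are called *links*, and $|P|$ is their number.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. For every 1-Lipschitz $z:[0,1]\to\mathbb R$ and every $\lambda\in(0,1/2]$, some chain $P$ satisfies*

$$|P|\le c_0\lambda^{-1/3}\log(1/\lambda),\qquad\int_0^1(z-z_P)\le c_0\lambda^{2/3}\log(1/\lambda).$$

*Proof.* By connectedness, a point of $E_1\cap E_2$ lies between any two incompatible points. Hence there are chains of arbitrarily small mesh. Define

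$$\Phi(\lambda)=\max_P\Bigl(\int_0^1z_P-\lambda|P|\Bigr).$$

The maximum exists because only boundedly many links are relevant, compatibility is a closed relation, and coincident nodes can be merged. Moreover, $\liminf_{\lambda\to0}\Phi(\lambda)\ge\int z$.

Let $P$ be a maximizer and put $y=z_P$. Denote the signed area between a function $f$ and its chord by

$$D_f(s,t)=\int_s^tf-\tfrac12(t-s)\bigl(f(s)+f(t)\bigr).$$

Deleting the nodes between two compatible nodes gives another chain. Thus

$$D_y(s,t)\ge\lambda\quad\text{for all compatible non-adjacent nodes }s<t.\tag{2}$$

*Step 1: concave stretches.* Let $f$ be concave and piecewise affine on an interval of length $\ell$, with slopes in a range of width $\theta$. Then $D_f$ is non-negative, increases under inclusion of intervals, and is at most $\ell^2\theta$. Applying the last bound on non-overlapping subintervals $[s_i,t_i]$ and using Hölder's inequality gives

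$$\sum_iD_f(s_i,t_i)^{1/3}\le(\ell^2\theta)^{1/3}.\tag{3}$$

Among three consecutive links, two have all their endpoints in the same $E_i$. These three links therefore contain a pair of nodes as in (2). By (3), a run of consecutive links on which $y$ is concave, with length $\ell$ and slope range $\theta$, has at most

$$2+3(\ell^2\theta/\lambda)^{1/3}\tag{4}$$

links.

*Step 2: valleys.* Call a node a *valley* if the slope of $y$ strictly increases there. Call two non-adjacent nodes $a<b$ *visible* if $y$ lies on or below its chord on $[a,b]$. By (2), visible nodes are incompatible, so one lies only in $E_1$ and the other only in $E_2$. The two neighbours of a valley are visible, so every valley lies in $E_1\cap E_2$.

We claim that at most one valley lies between visible nodes $a,b$, and argue by induction on the number of intermediate nodes. Let $s$ be an intermediate node whose vertical distance to the chord is smallest. Each of the pairs $(a,s)$ and $(s,b)$ is then adjacent or visible. The node $s$ is compatible with one of $a,b$, say $a$, and is therefore adjacent to $a$. If it is also adjacent to $b$, the claim holds. Otherwise $s$ and $b$ are visible. Then $s\notin E_1\cap E_2$, so $s$ is not a valley, and the induction hypothesis applies to $(s,b)$.

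*Step 3: pockets.* Let $\bar y$ be the least concave majorant of $y$. It is piecewise affine and 1-Lipschitz. Call the components $(a_i,b_i)$, $1\le i\le k$, of $\{y<\bar y\}$ *pockets*, and list them from left to right. On each pocket $\bar y$ is affine, and $a_i,b_i$ are visible nodes. By Step 2, each pocket contains exactly one valley. Put $p_i=\int_{a_i}^{b_i}(\bar y-y)\le1$.

Let $i<k$. Since $a_{i+1}$ and $b_{i+1}$ lie in different sets, one of them, say $t_i$, is compatible with $a_i$. By (2),

$$\lambda+p_i\le D_y(a_i,t_i)+p_i\le D_{\bar y}(a_i,t_i).$$

The intervals $[a_i,t_i]$ with even $i$ do not overlap, and neither do those with odd $i$. Applying (3) to $\bar y$ and adding the last pocket yields

$$\sum_{i=1}^k(\lambda+p_i)^{1/3}=O(1).\tag{5}$$

In particular, $k=O(\lambda^{-1/3})$.

*Step 4: counting links.* Outside the pockets there are at most $k+1$ runs, on which $y=\bar y$. Their lengths sum to at most 1 and their slope ranges to at most 2. By (4) and Hölder's inequality, they contain $O(\lambda^{-1/3})$ links.

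Between $a_i$ and the valley of the $i$-th pocket, $\bar y-y$ is convex, starts at zero, and has slopes in $(0,2]$. Group the links according to whether this slope lies in $(0,\lambda]$ or in $(\sigma,2\sigma]$, for $\sigma=\lambda,2\lambda,4\lambda,\dots$. This gives $O(\log(1/\lambda))$ runs, and $y$ is concave on each.

For the first group, $\ell^2\theta\le\lambda$. For any other, the area under $\bar y-y$ is at least $\sigma\ell^2/2$, so $\ell^2\theta\le\ell^2\sigma\le2p_i$. By (4), each group has $O((1+p_i/\lambda)^{1/3})$ links. The other side of the valley is symmetric. Summing with (5), we obtain

$$|P|=O\bigl(\lambda^{-1/3}\log(1/\lambda)\bigr).$$

*Step 5: the error.* Evaluating the objective for $2\mu$ at a maximizer for $\mu$ gives

$$\Phi(2\mu)\ge\Phi(\mu)-O\bigl(\mu^{2/3}\log(1/\mu)\bigr).$$

Sum this over $\mu=\lambda/2,\lambda/4,\dots$. We find

$$\int y\ge\Phi(\lambda)\ge\int z-O\bigl(\lambda^{2/3}\log(1/\lambda)\bigr).$$

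All constants in this proof are absolute. ∎

### C. Balancing the errors

Lemma 2 controls one direction at a time, whereas (C2) concerns a vector at all times. The following result of Bárány and Grinberg connects the two. We recall its short proof.

**Lemma 3** ([10])**.** *Let $S_1,\dots,S_J\subset\mathbb R^n$ lie in the ball of radius $R$ about the origin, with $0\in\operatorname{conv}S_j$ for all $j$. Then there are $d_j\in S_j$ such that $\|d_1+\dots+d_j\|\le2nR$ for all $j$.*

*Proof.* We may take the sets finite. At stage $j$ we keep probability distributions on $S_1,\dots,S_j$ whose means sum to zero. To obtain them, append a mean-zero distribution on $S_j$ to the previous family. Then move to a vertex of the polytope of all such families whose supports are contained in the current ones.

This polytope is defined by non-negativity and $j+n$ equations. A vertex thus has at most $j+n$ positive weights, so all but $n$ of the distributions are point masses. Point masses never change at later stages. Choose each $d_j$ in the final support on $S_j$. The $j$-th partial sum differs from the sum of the stage-$j$ means in at most $n$ terms, each by at most $2R$. ∎

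## IV. Self-triggered controller synthesis

### A. Any number of inputs

**Theorem 1.** *If $X_S$ has polygonal obstacles, or more generally satisfies (P1), then*

$$N_{\rm st}(\varepsilon)=O\bigl(\varepsilon^{-3/4}\log^{3/2}(1/\varepsilon)\bigr).$$

*Proof.* Divide $[0,T_0]$ into $O(1/h)$ windows $I_j$ of length at most $h$. For small $h$, (P1) gives closed convex sets $K_1,K_2\subseteq X_S$, depending on $j$, that cover $x(I_j)$. Define chains on $I_j$ using $E_i=\{t\in I_j:x(t)\in K_i\}$.

For every chain $P$, the function $V_P$ has slopes in $U$ and $V_P-V=O(h)$. Also $x_P$ takes values in $X_S$, and

$$G+BV_P=x_P+(G-G_P)=x_P+O(h^2).$$

Any choice of one chain per window therefore gives a candidate satisfying (C1). It remains to arrange (C2).

Put $\lambda=(h/\log(1/h))^{3/2}$ and

$$m=c_0\lambda^{-1/3}\log(1/\lambda)=O\bigl(h^{-1/2}\log^{3/2}(1/h)\bigr).$$

Let $S_j$ be the set of vectors $\int_{I_j}(V_P-V)$ over all chains with $|P|\le m$. These vectors have norm $O(h^2)$.

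Given a unit vector $p$, apply Lemma 2 to $\langle p,V\rangle$, rescaled from $I_j$ to a 1-Lipschitz function on $[0,1]$. Since $\lambda^{2/3}\log(1/\lambda)=O(h)$, we obtain $d\in S_j$ with $\langle p,d\rangle\ge-ch^3$, where $c$ does not depend on $p$ or $j$. By separation, $\operatorname{conv}S_j$ contains a point $e_j$ with $\|e_j\|\le2ch^3$.

Apply Lemma 3 to the sets $S_j-e_j$. Since $\sum_j\|e_j\|=O(h^2)$, we obtain $d_j\in S_j$ whose partial sums are all $O(h^2)$. The corresponding chains satisfy (C2) at the ends of the windows. Inside a window the integral changes by $O(h^2)$, so (C2) holds everywhere.

By Lemma 1, we have an $O(h^2)$-plan with $O(m/h)$ holds. Take $h$ to be a small constant multiple of $\sqrt\varepsilon$. ∎

### B. A single input

With one input, the graph of $V$ is planar. We can then approximate the constraints by polygons and match the integral in (C2) exactly.

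**Theorem 2.** *Let $n_u=1$. If $X_S$ has polygonal obstacles, or more generally satisfies (P2), then*

$$N_{\rm st}(\varepsilon)=O\bigl(\varepsilon^{-1/2}\log^2(1/\varepsilon)\bigr).$$

*Proof.* Write $U=[u_-,u_+]$, $v_0=T\max_U|u|$ and $L=\log(1/h)$.

*Step 1: a polygonal region.* Let $K$ be one of the convex sets in (P2). For a unit vector $p$, put

$$\beta_p=\langle p,B\rangle,\qquad\psi_p(t)=\max_{x'\in K}\langle p,x'-G(t)\rangle.$$

Then $\operatorname{dist}(G(t)+Bv,K)=\max_p(\beta_pv-\psi_p(t))_+$.

Divide the unit vectors into $O(L)$ non-empty classes, indexed by numbers $\beta$. The class $\beta=0$ is given by $|\beta_p|\le h^2$. For $\beta=\pm2^ih^2$, $i\ge0$, the class is given by $\beta_p/\beta\in(1,2]$. With infima taken over the relevant class, define

$$H_0=\inf_p\psi_p+v_0h^2,\qquad H_\beta=\inf_p\frac{\beta}{\beta_p}\psi_p\quad(\beta\ne0).$$

Let $|v|\le v_0$. If $G(t)+Bv\in K$, then $\beta v\le H_\beta(t)$ for every class. Conversely, if $\beta v\le H_\beta(t)+O(h^2)$ for every class, then $\operatorname{dist}(G(t)+Bv,K)=O(h^2)$.

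For a suitable constant $c$, the functions $H_\beta(t)-ct^2$ are concave and uniformly Lipschitz. For each $\beta$, split $[0,T_0]$ into $O(1/h)$ intervals of length at most $h$, inside which the slope of this concave function drops by at most $h$. Interpolating $H_\beta$ and adding a constant gives a piecewise affine $\tilde H_\beta$ with $H_\beta\le\tilde H_\beta\le H_\beta+O(h^2)$. Put

$$R_K=\{(t,v):|v|\le v_0,\ \beta v\le\tilde H_\beta(t)\text{ for all }\beta\},\qquad R=\bigcup_KR_K.$$

The closed set $R$ contains the graph of $V$. Every candidate whose graph lies in $R$ satisfies (C1).

*Step 2: trapezoids.* Cut $[0,T_0]$ at all the $O(L/h)$ interpolation nodes. Over each resulting interval, every $R_K$ is a convex polygon, possibly empty or degenerate, with $O(L)$ vertices. Cut again at the abscissae of these vertices. Over each open interval, every $R_K$ is now empty or bounded by two affine functions. Finally, cut where two of these boundedly many functions cross. This leaves $O(L^2/h)$ intervals.

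Over the interior of such an interval $[s,s']$, the boundary functions have a fixed order. The components of $R$ are therefore trapezoids, and the graph of $V$ lies in one of them. Thus there are affine functions $l_-\le V\le l_+$ on $[s,s']$ such that the region between them lies in $R$.

*Step 3: matching the integral.* On $[s,s']$, let

$$V^+(t)=\min\{l_+(t),\ V(s)+u_+(t-s),\ V(s')-u_-(s'-t)\},$$
$$V^-(t)=\max\{l_-(t),\ V(s)+u_-(t-s),\ V(s')-u_+(s'-t)\}.$$

Then $l_-\le V^-\le V\le V^+\le l_+$, and $V^\pm$ agree with $V$ at $s$ and $s'$. Their slopes lie in $U$, because the term $l_\pm$ is redundant whenever its slope is outside $U$.

Some convex combination $W$ of $V^-$ and $V^+$ has the same integral as $V$ on $[s,s']$, and it has at most five pieces. Since $s'-s\le h$, concatenation gives a candidate satisfying (C1) and (C2), with $O(L^2/h)$ pieces. Lemma 1 completes the proof. ∎

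### C. Synthesis on the symbolic model

The plans above were built from a feasible trajectory. The algorithm of [2] achieves the same counts without being given one.

We recall that algorithm for the plant sampled with period $\Delta$, taking $L_x=\exp(L_g\Delta)$ and setting its precision parameter equal to $\eta_x$. States and inputs are restricted to cubic lattices of covering radii $\eta_x$ and $\eta_u$. A move consists of a lattice input in $U$ and a number $m\le M_{\max}$ of steps. Its successors are the lattice points within $(L_x^m+1)\eta_x$ of the exact $m$-step image.

Algorithm 1 of [2] computes the least number $\mathcal L(\tilde x)$ of moves that force the play from $\tilde x$ to a point whose $\eta_x$-ball lies in the target. The $\eta_x$-balls around all states of the play, and around the successors at all intermediate steps, must lie in the safety set. If $\mathcal L\le N$ at all lattice points within $\eta_x$ of $X_0$, then [2, Theorem 1] and its proof give a valid controller for the sampled plant that uses at most $N$ holds.

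**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, there is $c>0$ such that the following holds for small $\varepsilon$. If*

$$\Delta,\eta_u\le c\varepsilon,\qquad\eta_x\le c\varepsilon^2,\qquad M_{\max}\ge T/\Delta,$$

*then the algorithm of [2], applied to $(X_S^\varepsilon,X_F^\varepsilon)$, returns a valid controller whose number of communications obeys the bound of that theorem.*

*Proof.* Fix $x_0\in X_0$ and take the $\varepsilon/2$-plan constructed above. It has $N=O(1/\varepsilon)$ holds and duration at most $T$. Drop its last incomplete sampling period, average the input over each sampling period, and round the values to the input lattice. By Assumption 1, the rounding error is $O(\eta_u)$. The new input has at most $2N$ holds. Its primitive differs from the old one by $O(\Delta+\eta_u)$, and so does its trajectory, by Gronwall's inequality.

Play these holds in the symbolic model from any lattice point within $\eta_x$ of $x_0$. A move of $m$ steps multiplies the deviation from the trajectory by at most $L_x^m$ and adds at most $2L_x^m\eta_x$. The product of all the factors is at most $\exp(L_gT)$. All successors, including the intermediate ones, therefore deviate by $O((N+1)\eta_x)$.

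For small $c$, these errors total at most $\varepsilon/2-\eta_x$. Every resulting play is thus winning, and $\mathcal L\le2N$ at its starting point. ∎

**Remark 1.** Conversely, if $\Delta\le\varepsilon$, a controller that meets $(X_S^\varepsilon,X_F^\varepsilon)$ at the sampling instants generates $O(\varepsilon)$-plans. The lower bounds below therefore also hold for the sampled plant, with different constants.

## V. Examples attaining the exponents

### A. One triangular obstacle

**Theorem 3.** *There are an affine plant with six states and two inputs, and a fixed specification with one triangular obstacle, that satisfy Assumptions 1 and 2 and have $N_{\rm st}(\varepsilon)=\Omega(\varepsilon^{-3/4})$.*

In the construction, convex constraints force order $\varepsilon^{-1/2}$ passages around one corner. The target can be reached only if the passages closely follow parabolic arcs, which takes order $\varepsilon^{-1/4}$ holds per passage on average.

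*Proof.* Let $x=(\tau,\rho,w,a,b,z)$, $U=[-1,1]\times[-2,2]$, and

$$\dot\tau=1,\quad\dot\rho=0,\quad\dot w=2\tau,\quad\dot a=u_1,\quad\dot b=u_2,\quad\dot z=\rho-b.$$

Put $\mathcal R=\{2^{-i}:i\ge5\}$ and $X_0=\{(0,\rho,\rho^2,\rho,\rho,0):\rho\in\mathcal R\cup\{0\}\}$. Define the affine functions

$$q=3b-2a,\qquad\Psi_{r,s}=w-2s\tau-2r\rho+s^2+r^2.$$

Along every trajectory from $X_0$, we have $\Psi_{r,s}=(t-s)^2+(\rho-r)^2$.

Let $X_P$ be the set of points of $[0,2]^6$ that satisfy

$$b\le2(1-\theta)a+\theta^2\rho\qquad\text{for all }\theta\in[0,1],\tag{6}$$

and

$$(-1)^jq\ge r-\frac8r\Psi_{r,s}\tag{7}$$

for all $r\in\mathcal R$, all integers $j$ and all $s\in[0,1]$ with $|s-16jr|\le3r$. These inequalities are affine in $x$, so $X_P$ is compact and convex. The obstacle is the triangle $Q=\{(a,b):a/2<b<a<3\}$. Finally,

$$X_S=\{x\in X_P:(a,b)\notin Q\},\qquad X_F=\{x\in X_S:\tau=1,\ z\le\rho/12\}.$$

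*Step 1: feasibility.* For $\rho=0$, use $u=0$. For $\rho\in\mathcal R$, let $d(t)$ be the distance from $t$ to the nearest odd multiple of $8\rho$. For $t\in[0,1]$ with $|t-16j\rho|\le8\rho$, set

$$a=\min(d,\rho),\quad b=2a-a^2/\rho\qquad(j\text{ even}),$$
$$a=\min(d,2\rho),\quad b=a/2\qquad(j\text{ odd}).$$

This path has its velocity in $U$ and avoids $Q$. For even $j$, the slack in (6) is $(a-\theta\rho)^2/\rho\ge0$. For odd $j$, the point $(a,b)$ lies between $(0,0)$ and $(2\rho,\rho)$, both of which satisfy (6).

To check (7), note that $|q|\le2\rho$ always, and that $(-1)^jq=\rho$ when $|t-16j\rho|\le6\rho$. There are three cases.

- If $r=\rho$ and $|t-s|\le3r$, the left side of (7) equals $r$.
- If $r=\rho$ and $|t-s|>3r$, the right side is below $-2\rho$.
- If $r\ne\rho$, then $\rho\le r/2$ or $\rho\ge2r$. In both cases $8(\rho-r)^2/r\ge r+2\rho$, so the right side is at most $-2\rho$.

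There are $J=1/(16\rho)$ passages through the corner $(0,0)$. Each adds $\rho^2/3+\rho^2$ to the non-decreasing variable $z$. Hence $z(1)=\rho/12$, the state stays in $[0,2]^6$, and Assumption 2 holds with $T=1$.

*Step 2: every plan makes these passages.* For small $\varepsilon$, choose $\rho\in\mathcal R$ with $7\sqrt\varepsilon\le\rho<14\sqrt\varepsilon$. Consider any $\varepsilon$-plan from the corresponding initial state, with $N$ holds and duration $T'$. Then

$$|T'-1|\le\varepsilon,\qquad z(T')\le\rho/12+2\varepsilon.\tag{8}$$

At each time, some point $x'\in X_S$ differs from the state by at most $\varepsilon$ in every coordinate. Suppose that $t\le\min(1,T')$ and $|t-16j\rho|\le3\rho$. Apply (7) to $x'$ with $r=\rho$ and $s=t$. Since $\Psi_{\rho,t}(x')\le4\varepsilon$,

$$(-1)^jq(t)\ge\rho-32\varepsilon/\rho-5\varepsilon>0.$$

Thus, for $1\le j\le J$, the function $q$ has a first zero $s_j^-$ and a last zero $s_j^+$ in $((16j-13)\rho,(16j-3)\rho)$. Call $[s_j^--2\rho,s_j^-]$ and $[s_j^+,s_j^++2\rho]$ *ramps*. For each $j$, we have $q\ge0$ on one ramp and $q\le0$ on the other. The $2J$ ramps do not overlap, and they lie in $[\rho,1-\rho]\subset[0,T']$.

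*Step 3: the passages exhaust the budget for $z$.* A point of $X_S$ has either $b\ge a$, in which case $q\ge b\ge a$, or $b\le a/2$, in which case $q\le-a/2$. Consequently,

$$a\le2|q|\quad\text{and}\quad b\le a/2+q_+\qquad\text{on }X_S.\tag{9}$$

Along the plan, the first inequality gives $a\le11\varepsilon$ at each zero of $q$. On a ramp, let $d$ now denote the distance to its endpoint $s_j^\pm$. Since $|\dot a|\le1$, we have $a\le d+11\varepsilon$ there.

Define $\psi=(\rho-d)_+^2/\rho$ on the ramps with $q\ge0$, $\psi=\rho-d/2$ on the ramps with $q\le0$, and $\psi=0$ elsewhere. Then

$$v:=\rho-b-\psi+26\varepsilon\ge0\qquad\text{on }[0,T'].$$

On ramps of the first kind, this follows from (6) at $x'$ with $\theta=\min(1,d/\rho)$. On ramps of the second kind, it follows from the second inequality in (9). Elsewhere it follows from (6) with $\theta=1$.

Since $\int\psi=J\cdot4\rho^2/3=\rho/12$, (8) gives

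$$\int_0^{T'}v\le2\varepsilon+26\varepsilon(1+\varepsilon)\le29\varepsilon.$$

*Step 4: counting holds.* There are $J$ intervals of length $\rho$ on which $\psi=(\rho-d)^2/\rho$. Their total length is $1/16$, and the communication times cut them into at most $N+J$ pieces.

On a piece $[s,s+\ell]$, the function $b$ is affine, so $\ddot v=-2/\rho$. As $v\ge0$ at both ends, $v(t)\ge(t-s)(s+\ell-t)/\rho$. The piece therefore contributes at least $\ell^3/(6\rho)$ to $\int v$. By convexity of $\ell\mapsto\ell^3$,

$$29\varepsilon\ge\frac{16^{-3}}{6\rho\,(N+J)^2}.$$

Using $7\sqrt\varepsilon\le\rho<14\sqrt\varepsilon$, we conclude that

$$N\ge\frac{\varepsilon^{-3/4}}{3200}-\frac{\varepsilon^{-1/2}}{112}.\qquad∎$$

### B. The remaining entries of Table I

The following plants have one input. All our examples extend to more inputs by adding zero columns to $B$.

*1) A convex safety set.* Let $\dot\tau=1$, $\dot w=2\tau+u$ and $U=[-2,2]$. Take $X_S=[0,1]\times\{0\}$, $X_0=\{(0,0)\}$ and $X_F=\{(1,0)\}$. The input $u=-2t$ is feasible. On a hold of length $\ell$, the second difference of $w$ at the endpoints and midpoint is $\ell^2/2$. Since $|w|\le\varepsilon$, this is at most $4\varepsilon$. Hence $N_{\rm st}(\varepsilon)\ge(1-\varepsilon)/\sqrt{8\varepsilon}$. This also shows that the exponent in Theorem 2 is optimal.

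*2) Fixed times and a square obstacle.* Let $\dot x_1=u-1$, $\dot x_2=u$ and $U=[0,1]$. Take $X_S=[0,1]^2\setminus(0,2)^2$, $X_0=[0,1]\times\{0\}$ and $X_F=\{(0,1)\}$. Two self-triggered holds suffice. Any $\varepsilon$-plan from $(s,0)$ lasts at least $1-\varepsilon$ and satisfies

$$\bigl|x_1+x_2-|t-s|\bigr|=2|\min(x_1,x_2)|\le2\varepsilon.$$

Suppose that $(s-r,s+r)\subset[0,1-\varepsilon]$ contains no communication time. Then $x_1+x_2$ is affine there, and a second difference gives $2r\le8\varepsilon$. Since $s$ is arbitrary, $N_{\rm tt}(\varepsilon)\ge(1-\varepsilon)/(8\varepsilon)$.

*3) A general compact safety set.* Let $\dot\tau=1$, $\dot\rho=0$, $\dot y=u$ and $U=[-1,1]$. Let $X_S$ be the closure of

$$\{(\tau,\rho,\rho\sin(\tau/\rho)):\tau\in[0,1],\ \rho\in\mathcal R\},$$

and let $X_0$ and $X_F$ be its slices at $\tau=0$ and $\tau=1$. The input $u=\cos(t/\rho)$, or $u=0$ if $\rho=0$, is feasible. Choose $\rho\in\mathcal R\cap[4\varepsilon,8\varepsilon)$. Every $\varepsilon$-plan then has $|y-\rho\sin(t/\rho)|\le\rho/2$, so $y$ alternates in sign at the extrema of the sine. No hold can contain three consecutive extrema. Hence $N_{\rm st}(\varepsilon)\ge(1-\varepsilon)/(24\pi\varepsilon)$.

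**Remark 2** (On the regularity of the drift)**.** Lipschitz continuity alone, which suffices for the correctness result of [2], allows order $\varepsilon^{-1}$ even for a convex safety set. In the last example, append a state with $\dot z=\operatorname{dist}((\tau,\rho,y),X_S)$ and $z(0)=0$. Use $[-1,1]^3\times\{0\}$ as the new safety set and its slice $\tau=1$ as the target.

On a hold longer than $4\pi\rho$, the function $y$ has constant sign on a subinterval of at least half the length. Hence $\dot z\ge\rho/4$ on a fixed fraction of the hold. Since $z\le\varepsilon$, such holds have total length $O(\varepsilon/\rho)$. Taking $\rho$ comparable to a large constant multiple of $\varepsilon$ makes this length at most $1/2$, and the remaining time requires $\Omega(\varepsilon^{-1})$ holds.

## VI. Conclusions and future work

Under Assumptions 1 and 2, planar polygonal obstacles raise the worst-case communication exponent from $1/2$ to $3/4$ when the plant has at least two inputs. With one input they leave it at $1/2$. If the communication times are fixed in advance, a single obstacle can raise it to $1$. With sufficiently fine parameters, the symbolic design of [2] attains the optimal self-triggered exponents.

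Three questions remain open. First, we do not know whether the logarithmic factors in Theorems 1 and 2 are necessary. Second, the set $X_P$ in Theorem 3 is not a polyhedron, and a smaller exponent may hold when all constraints are polyhedral and the plant is affine. Third, Step 2 of Lemma 2 uses that there are only two sets. For plants with several inputs, the exponent is therefore undetermined when three or more convex pieces are needed locally, as at a vertex of a three-dimensional obstacle.
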